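# A Short Proof that Reformulation Invariance Forces Divergence Minimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trésor, van de Laar and de Vries characterise the inference operators whose answers survive a reformulation of the problem. Consistency under splitting and coarsening forces the minimisation of an $f$-divergence. Two further axioms leave only the $\alpha$-divergences, and then only the Kullback–Leibler (KL) divergence. We give a short, self-contained proof of this hierarchy and of its converse, on finite and on general $\sigma$-finite spaces.

A comparison of two measures depends only on the difference between the laws of their density ratios. These differences form a totally preordered vector space. Measuring them against one fixed unit gives a linear functional, which is the divergence.

The original argument rests on Debreu's additive representation theorem, a convex duality theorem and a convergence theorem for divergences. We use none of the three, and we need no continuity in the prior.

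## 1 Introduction

An inference operator selects measures from a constraint set, guided by a prior $Q$. The main theorem of Trésor, van de Laar and de Vries [TLV] says that a few consistency axioms force it to minimise a classical divergence from $Q$. It is stated informally as their Theorem 3.1, and formally as their Theorems 4.4 (for preorders) and 4.9 (for operators). This paper gives a simpler proof.

### 1.1 Representation by ordering of differences

The proof in [TLV] first extracts an additive functional from locality, using Debreu's theorem, and then determines its summand through functional equations. We use locality and coarse-graining together from the start. Since atoms can be split and spaces joined, comparisons can be added and cancelled like vectors. A single supremum then defines the divergence.

### 1.2 From finite to general measurable spaces

Averaging a density ratio over the cells of a partition moves it down the order, and such averages converge to the ratio. These two facts carry the representation to general spaces. The same argument handles vanishing densities and infinite divergences.

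### 1.3 Contributions

1. We construct the $f$-divergence from two short lemmas, without citing a representation theorem.
2. We obtain the $\alpha$-divergences from one scaling identity, and KL from one comparison on four points.
3. We drop three hypotheses of [TLV]: comparability of measures under different priors, continuity in the prior, and non-triviality.
4. We prove each level of the hierarchy as an equivalence, which makes the normalisation of the divergence precise.

### 1.4 Outline

Section 2 credits earlier work, and Section 3 explains the proof on an example. Section 4 states the axioms and theorems, Section 5 compares them with those of [TLV], and Section 6 concludes. The complete proof occupies Appendices A and B.1.

## 2 Related Work

Axioms for inference operators go back to Shore and Johnson [SJ], whose uniqueness claim was examined by Uffink [U]. Csiszár [C] derives $f$-divergence, Bregman and KL minimisation for linear constraints on finite sets. Our last axiom is a form of his transitivity postulate.

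A second line of work starts from a numerical divergence. Pardo and Vajda [PV] show that a decomposable divergence satisfying sufficiency is an $f$-divergence; see [JCNVW] for the binary exception. Amari [A] and Bec, Le Corre and Garivier [BLG] locate the $\alpha$-divergences or KL within the $f$-divergences. These results assume the additive form, which is the main thing to be proved here. Related axioms also appear in the measurement of inequality [S] and segregation [FV].

The closest work is [TLV], which contains the only earlier proof of the theorem that we know. It relies on Debreu [D] for additivity, on Borwein and Lewis [BL] for the KL step, and on Liese and Vajda [LV] for general spaces. We keep its framework and four of its ideas: testing an operator on two-point sets, reading convexity from the reference-measure axiom, isolating KL by replacing a prior with its projection, and approximating by level sets.

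Our other tools are classical. Measuring an ordered group against a unit is Hölder's construction [H]. Ranking laws by a linear functional is the idea of expected utility [NM], where passing to differences of laws is standard; see [DR]. We also use the decomposition of a circulation into cycles, and the symmetry argument for homogeneous means [HLP, Theorem 84]. What we add is the reduction to these tools in Lemmas A.1 and A.2, the four-point test, and the extension argument.

## 3 Main Result: Informal Overview

Take three rooms with prior occupancies $Q=(1,1,2)$, and compare $P=(1,1,6)$ with $P'=(3,3,2)$. Their ratios to the prior are $(1,1,3)$ and $(3,3,1)$. Divide the last room into two equal halves. The prior becomes uniform, and the ratios become $(1,1,3,3)$ and $(3,3,1,1)$. Renaming the rooms now exchanges the two candidates, so they must tie.

**Theorem 3.1 (Main Result, Informal).** *An inference operator is consistent under splitting and coarsening exactly when it minimises an $f$-divergence from its prior. It also treats shape independently of total mass exactly when the divergence is an $\alpha$-divergence. Among these, only KL allows the prior to be replaced by its projection onto moment constraints. Invariance under all relabellings makes the prior uniform.*

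### 3.1 Roadmap to the formal results

Draw a comparison as a set of arrows, one per room, from the first ratio to the second and weighted by the prior. The example shows that cycles cost nothing. Hence only the net inflow at each ratio matters (Lemma A.1).

Next, moving a small weight $s$ from ratio $1$ to $2$ costs no more than moving a unit weight from $2$ to $2+s$, because averaging is preferred. Continuity in $P$ therefore makes small weights cheap (Lemma A.2). It follows that the cost can be measured by a linear function of the net inflow (Theorem A.3).

## 4 Axiomatic Characterization

### 4.1 Divergence: axioms and representation

**Notation.** As in the appendices of [TLV], we consider all finite spaces together with a $\sigma$-finite space $(E,\mathcal E,\nu)$. We write $\Omega$ for any of them. The candidates $P$ are the nonzero finite measures with a density, and a *prior* $Q$ is one with a strictly positive density. We identify $P$ with its ratio $x=dP/dQ\in L^1_+(Q)$. On a finite space, priors and ratios are vectors.

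A *partition* $\pi$ is a finite measurable partition into non-null cells, up to null sets. The vector of cell masses is $P|_\pi$. We write $x_\pi$ for the function equal on each cell to the $Q$-average of $x$ there; it is the ratio of the lifting $P|_\pi\wedge Q^\pi$ of [TLV]. A *slice* is a set $\{P:P|_\pi=m\}$.

Each prior carries a total preorder $\preceq_Q$, with strict part $\prec_Q$ and ties $\sim_Q$. Two standing assumptions apply.

- **Measure consistency.** A bijection of finite spaces that carries $Q$ to $Q'$ carries $\preceq_Q$ to $\preceq_{Q'}$.
- **Continuity.** For fixed $Q$, the lower sets $\{x:x\preceq_Q y\}$ are $L^1$-closed among the candidates. On finite spaces the upper sets are closed too.

We keep only the instances of the axioms of [TLV] that the proof uses (see Section 5.1).

**O1 (Locality).** For priors $q,r$ and strictly positive ratios $x,y,z$ on finite spaces,
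$$(x,z)\preceq_{(q,r)}(y,z)\iff x\preceq_q y.$$

**O2 (Reference Measure).** Always $x_\pi\preceq_Q x$. The relation is strict if $x_\pi$ is strictly positive and $x\ne x_\pi$.

**O3 (Upper Scale Consistency).** Ratios that are constant on the cells of $\pi$ are ordered by $\preceq_Q$ as they are by $\preceq_{Q|_\pi}$ on the finite space $\pi$.

**O4 (Lower Scale Consistency).** For strictly positive $P,P'$ of equal mass on a finite space, and $c>0$, we have $P\preceq_Q P'\iff cP\preceq_Q cP'$.

**O5 (Linear Map Invariance).** On a finite space, let $Q$ be a probability prior, let $g>0$, and put $F=\{P:\sum p_i=\sum g_ip_i=1\}$. If $F$ has a unique $\preceq_Q$-least element $Q^*$, and $Q^*$ is strictly positive, then $\preceq_Q$ and $\preceq_{Q^*}$ agree on $F$.

For a strictly convex, hence continuous, $\varphi:(0,\infty)\to\mathbb R$, put $\varphi(0)=\varphi(0+)\in(-\infty,\infty]$ and
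$$D_Q(P)=\int\varphi(x)\,dQ=\int p\,f(q/p)\,d\nu,\qquad f(u)=u\,\varphi(1/u).$$
Here $p,q$ are the densities of $P,Q$. The function $f$ is strictly convex exactly when $\varphi$ is, and $\varphi(0)=\lim_{u\to\infty}f(u)/u$. Thus $D_Q$ is the $f$-divergence of [TLV], with their convention where $p$ vanishes. The $\alpha$-divergences are generated by
$$\varphi_\alpha(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)},\qquad \varphi_1(t)=t\log t-t+1,\qquad\varphi_0(t)=t-1-\log t .$$

**Theorem 4.1 (Divergence Representation).** *Consider a continuous, measure-consistent family of total preorders.*

*(i) It satisfies O1–O3 if and only if there is a strictly convex $\varphi$ such that, on every space and for all $Q,P,P'$,*
$$P\preceq_QP'\iff D_Q(P)\le D_Q(P').$$
*The function $\varphi$ is unique up to $\varphi\mapsto a\varphi+b$ with $a>0$.*

*(ii) It satisfies O1–O4 if and only if one can take $\varphi(t)=\varphi_\alpha(t)+\beta t$ with $\alpha,\beta\in\mathbb R$.*

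*(iii) It satisfies O1–O5 if and only if one can moreover take $\alpha=1$, which gives KL.*

The term $\beta t$ adds a constant to $f$, and adds $\beta P(\Omega)$ to $D_Q(P)$. It has no effect on comparisons of probability measures.

*Proof.* Theorems A.3–A.5 give the forward implications and uniqueness for strictly positive measures on finite spaces. Theorem B.2 extends the representation to all measures and spaces. The converses follow from Lemmas A.7 and A.6. ∎

### 4.2 Inference: axioms and representation

Following [TLV, Definition 4.6], the operator $T_Q$ returns the set, possibly empty, of $\preceq_Q$-least elements of an admissible information set. The admissible sets include $\{P:P|_\pi\in J\}$ for every partition $\pi$ and Borel set $J$. The underlying preorders satisfy the two standing assumptions.

**I1 (Isolated System).** For sets $I,I'$ of strictly positive measures on finite spaces, $T_{(q,r)}(I\times I')=T_q(I)\times T_r(I')$.

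**I2 (Prior Consistent).** The operator selects a single measure $P_0$ from the probability measures. From a slice $\{P:P|_\pi=m\}$ it selects $\sum_{a\in\pi}m_aP_0(\cdot\mid a)$, and nothing else if all $m_a>0$.

The normalised prior is thus read off from the operator. As in [TLV, Definition A.10], the family is labelled so that $P_0=Q/Q(\Omega)$.

**I3 (Coarse-grain Consistent).** $T_Q(\{P:P|_\pi\in J\})|_\pi=T_{Q|_\pi}(J)$.

**I4 (Fine-grain Consistent).** If $I$ consists of strictly positive measures of equal mass on a finite space, then $T_Q(cI)=cT_Q(I)$ for $c>0$.

**I5 (Linear Transformation Consistent).** For $Q,F,Q^*$ as in O5, $T_Q(I)=T_{Q^*}(I)$ for all admissible $I\subseteq F$.

**Theorem 4.2 (Inference Representation).** *Statements (i)–(iii) of Theorem 4.1 hold with I1–I5 in place of O1–O5, and with the representation*
$$T_Q(I)=\operatorname*{arg\,min}_{P\in I}D_Q(P).$$
*On a finite space, such an operator $T_Q$ commutes with all permutations of the atoms if and only if $Q$ is uniform.*

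*Proof.* The equivalences follow from Lemma A.6, Theorem 4.1 and Lemma A.7. If $T_Q$ commutes with permutations, they fix $P_0$, so $Q$ is uniform. If $Q$ is uniform, $D_Q$ is symmetric. ∎

## 5 Discussion

### 5.1 Relation to the original axiomatisation

The table shows how each hypothesis follows from those of [TLV].

| Here | Origin in [TLV] |
|---|---|
| Measure consistency | Definition A.3 |
| Continuity | Definition A.1 at a fixed prior; assumed on $E$ in Theorems 4.9 and B.8 |
| O1–O4, I1 | Instances of the axioms with the same labels |
| I2 | Their I2 (on $E$, the first clause of I6), applied to a slice and to the unit-mass constraint |
| I3 | Their I3 (on $E$, the second clause of I6) |
| I4 | Their I4 for the trivial $\sigma$-algebra and two exact masses |
| O5, I5 | The uniqueness clause of their O5, and its operator form assumed in Theorem A.15, with $f_1=1$ and $f_2=g$ |

The uniqueness clause says that the rule induced on $F$ is determined by the point it selects from $F$. Both $Q$ and $Q^*$ select $Q^*$, the latter because $Q^*$ is its best probability measure. Hence they induce the same rule.

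We leave out the clause of their O5 and I5 that makes shape independent of the value of an arbitrary moment. The proof does not need it, and KL does not satisfy it. Under the single constraint $\sum g_ip_i=c$, KL selects $p_i\propto q_ie^{\lambda g_i}$, and $\lambda$ varies with $c$.

On $E$, [TLV] assume continuity without naming a topology. Our condition follows from closedness under evaluation on measurable sets, the direct analogue of their finite definition. Their Theorem 4.4 mentions an ordering closure instead of continuity. Appendix B.2 shows that the closure yields all the strict inequalities, but not the ties.

### 5.2 Normalisation of the divergence

Three details of the printed statement need adjusting.

1. Affine uniqueness holds for $\varphi$. For $f$ it reads $f(u)\mapsto af(u)+bu$.
2. In (ii) and (iii) the coefficient $\beta$ is free. In [TLV] it is absorbed into an affine change of $f$. It vanishes exactly when $Q$ is the unconstrained minimiser.
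3. The family in (ii) includes reverse KL, $\alpha=0$, which is absent from the list in their Theorem A.6. If O1 is also imposed when $z$ has a zero coordinate, then $\varphi(0)<\infty$, since otherwise appending $z$ would make all measures tie. This forces $\alpha>0$, which lies within their list.

### 5.3 Scope and limitations

Like [TLV], we use finite spaces of every size and consider only measures dominated by the prior. Their Section 5 translates the consistency axioms into categorical language. That translation is a separate result, which we neither use nor reprove.

## 6 Conclusions

Splitting and joining turn comparisons of measures into vectors, and the preference for averages makes their order Archimedean. The $f$-divergence is the resulting linear scale. The remaining two axioms first make the second difference of its generator a power, and then fix the exponent.

## References

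- [A] S. Amari. α-divergence is unique, belonging to both f-divergence and Bregman divergence classes. *IEEE Trans. Inform. Theory* 55, 2009.
- [BL] J. Borwein and A. Lewis. Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* 29, 1991.
- [BLG] J. Bec, T. Le Corre and A. Garivier. On minimum divergence for distribution reconstruction. arXiv:2610.21872, 2026.
- [C] I. Csiszár. Why least squares and maximum entropy? *Ann. Statist.* 19, 1991.
- [D] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, Stanford, 1960.
- [DR] D. Dentcheva and A. Ruszczyński. Common mathematical foundations of expected utility and dual utility theories. arXiv:1211.4469, 2012.
- [FV] D. Frankel and O. Volij. Measuring school segregation. *J. Econom. Theory* 146, 2011.
- [H] O. Hölder. Die Axiome der Quantität und die Lehre vom Mass. *Ber. Verh. Sächs. Ges. Wiss. Leipzig* 53, 1901.
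- [HLP] G. Hardy, J. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge, 1952.
- [JCNVW] J. Jiao, T. Courtade, A. No, K. Venkat and T. Weissman. Information measures: the curious case of the binary alphabet. arXiv:1404.6810, 2014.
- [LV] F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* 52, 2006.
- [NM] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*, 2nd ed. Princeton, 1947.
- [PV] M. Pardo and I. Vajda. About distances of discrete distributions satisfying the data processing theorem of information theory. *IEEE Trans. Inform. Theory* 43, 1997.
- [S] A. Shorrocks. Inequality decomposition by population subgroups. *Econometrica* 52, 1984.
- [SJ] J. Shore and R. Johnson. Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Trans. Inform. Theory* 26, 1980.
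- [TLV] R. Trésor, T. van de Laar and B. de Vries. Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551, 2026.
- [U] J. Uffink. Can the maximum entropy principle be explained as a consistency requirement? *Stud. Hist. Philos. Mod. Phys.* 26, 1995.

## Appendix A. Axiomatic Representation on Finite Spaces

### A.1 Divergence representation

In this subsection spaces are finite, ratios are strictly positive, and O1–O3 hold. By measure consistency, O1 applies to any block of coordinates. Applying it twice gives
$$x\preceq_q y\ \text{ and }\ x'\preceq_r y'\quad\Longrightarrow\quad(x,x')\preceq_{(q,r)}(y,y').\tag{1}$$

Let $V$ be the real vector space of finitely supported signed measures on $(0,\infty)$ with total mass zero. Put
$$[x\to y]_q=\sum_i q_i(\delta_{y_i}-\delta_{x_i})\in V.$$
We view atom $i$ as an arrow of weight $q_i$ from $x_i$ to $y_i$. Every $v\in V$ has this form, since each nonzero term of $v=\sum_t v(\{t\})(\delta_t-\delta_1)$ is an arrow from or to $1$.

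**Lemma A.1 (Cancellation).** *Whether $x\preceq_q y$ depends only on $[x\to y]_q$.*

*Proof.* We first show that $[x\to y]_q=0$ implies $x\sim_q y$, by induction on the number of atoms. Inflow equals outflow at every point, so the arrows contain a directed cycle, possibly a loop. Let $w$ be its least weight. By O3, we may split each heavier atom of the cycle into one of weight $w$ and a remainder with the same endpoints.

We now have a block of atoms of weight $w$ on which $x$ and $y$ read $u$ and $\sigma u$, for a cyclic permutation $\sigma$. If $u\prec\sigma u$, measure consistency gives $u\prec\sigma u\prec\sigma^2u\prec\dots\prec u$, which is absurd. Likewise $\sigma u\prec u$ is impossible, so the block ties. The remaining atoms, if any, are fewer than at the start and their arrows sum to zero. They tie by induction, and (1) gives $x\sim y$.

Now suppose $[x\to y]_q=[x'\to y']_r$. Then $[(x,y')\to(y,x')]_{(q,r)}=0$, so $(x,y')\sim(y,x')$. By O1,
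$$x\preceq y\iff(x,y')\preceq(y,y')\iff(y,x')\preceq(y,y')\iff x'\preceq y'.\qquad∎$$

We may therefore declare $[x\to y]_q\ge0$ when $x\preceq_qy$, and $u\le v$ when $v-u\ge0$. For each $v$, either $v\ge0$ or $-v\ge0$. By (1), sums of nonnegative elements are nonnegative. Hence $\le$ is a translation-invariant total preorder on $V$; write $<$ for its strict part. Inequalities can be added. Multiplication by a positive integer, and hence by a positive rational, therefore preserves both $\le$ and $<$.

**Lemma A.2 (Small Weights).** *If $v,e\in V$ and $e>0$, then $sv<e$ for all real $s$ close enough to $0$.*

*Proof.* Since $v$ may be replaced by $-v$, it suffices to treat $s>0$. Write $v=[x\to y]_q$ and $e=[a\to b]_r$. Put $z=y+s(y-x)$, which is strictly positive for small $s$.

Under the prior $(sq,q)$, averaging $(x,z)$ over the two copies of each atom gives $(y,y)$, because $sx+z=(1+s)y$. By O2, $(y,y)\preceq(x,z)$. This says that
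$$sv\le[y\to z]_q .$$
Under the prior $(q,r)$, O1 gives $(y,a)\prec(y,b)$. By continuity, $(z,a)\prec(y,b)$ for small $s$. This says that $[y\to z]_q<e$. ∎

Write $\langle v,h\rangle=\int h\,dv$. We use one fact of linear algebra: a linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. For finitely supported signed measures it gives the following.

**(LA)** If $\langle v,h\rangle=0$ for every $v\in V$ that annihilates $h_1,\dots,h_k$, then $h$ is a linear combination of $1,h_1,\dots,h_k$.

**Theorem A.3 ($f$-Divergence).** *There is a strictly convex $\varphi$, unique up to a positive affine transformation, such that for every $q$,*
$$x\preceq_qy\iff\sum_i q_i\varphi(x_i)\le\sum_i q_i\varphi(y_i).$$

*Proof.* Take as unit $e=\delta_1-2\delta_2+\delta_3=[(2,2)\to(1,3)]_{(1,1)}$. By O2, $e>0$. Define
$$\Lambda(v)=\sup\{r\in\mathbb Q: re\le v\}.$$
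Lemma A.2 gives $-Ne<v<Ne$ for a large integer $N$, so $\Lambda(v)$ is finite. The map $\Lambda$ is monotone, and $\Lambda(re)=r$ for rational $r$. A rational $r<\Lambda(v)$ satisfies $re\le v$, and a rational $r>\Lambda(v)$ satisfies $v<re$. Adding such inequalities for $u$ and $v$ gives $\Lambda(u+v)=\Lambda(u)+\Lambda(v)$.

For each $N$, Lemma A.2 with $e/N$ gives $|\Lambda(sv)|\le1/N$ for small $|s|$. The additive map $s\mapsto\Lambda(sv)$ is thus continuous, so $\Lambda$ is $\mathbb R$-linear.

If $v>0$, Lemma A.2 with the roles exchanged gives $e/N<v$ for some $N$, so $\Lambda(v)>0$. By totality, $v\ge0$ if and only if $\Lambda(v)\ge0$.

Set $\varphi(t)=\Lambda(\delta_t-\delta_1)$. By linearity,
$$\Lambda([x\to y]_q)=\sum_i q_i\varphi(y_i)-\sum_i q_i\varphi(x_i),$$
which is the representation. Axiom O2, for the priors $(\lambda,1-\lambda)$ and the one-cell partition, now states that $\varphi$ is strictly convex.

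If $\psi$ also represents the family, it has the same ties, so $\langle v,\varphi\rangle=0$ implies $\langle v,\psi\rangle=0$ on $V$. By (LA), $\psi=a\varphi+b$. Pairing with $e$ gives $a>0$. ∎

The next two results use the second difference
$$\Delta(c)=\varphi(c)-2\varphi(2c)+\varphi(3c).$$
It is positive and continuous, and $\Delta(1)=\Lambda(e)=1$.

**Theorem A.4 ($\alpha$-Divergence).** *Under O4, there is $\alpha\in\mathbb R$ such that $\Delta(c)=c^\alpha$, and $\varphi$ is a positive multiple of $\varphi_\alpha$ plus an affine function.*

*Proof.* Suppose $v=[x\to y]_q$ annihilates $t\mapsto t$ and $\varphi$. Then $x$ and $y$ have equal mass and tie. By O4, $cx$ and $cy$ tie, so $v$ annihilates $t\mapsto\varphi(ct)$. By (LA),
$$\varphi(ct)=a(c)\varphi(t)+b(c)t+d(c).\tag{2}$$
Taking second differences gives $\Delta(ct)=a(c)\Delta(t)$, and $t=1$ shows that $a=\Delta$. So $\Delta$ is positive, continuous and multiplicative, whence $\Delta(c)=c^\alpha$.

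Let $h(t)=\varphi'_+(t)-\varphi'_+(1)$, where $\varphi'_+$ is the right derivative. This function is strictly increasing. Differentiating (2) in $t$ from the right and subtracting the case $t=1$ gives
$$h(ct)=h(c)+c^{\alpha-1}h(t).$$
If $\alpha=1$, then $h\circ\exp$ is additive and monotone, so $h$ is a multiple of $\log$. Otherwise, equating the two expansions of $h(2t)$ gives
$$(2^{\alpha-1}-1)\,h(t)=h(2)\,(t^{\alpha-1}-1).$$
In both cases $h=k\varphi_\alpha'$, and $k>0$ because $h$ is strictly increasing. Integration finishes the proof. ∎

**Theorem A.5 (Kullback–Leibler).** *Under O4 and O5, $\alpha=1$.*

*Proof.* Take $Q=\frac16(1,1,2,2)$ and $g=\frac12(1,1,3,3)$. Then $F$ is the slice $p_1+p_2=p_3+p_4=\frac12$. By O2, its unique least element is $Q^*=\frac14(1,1,1,1)$.

The measures $P=\frac18(1,3,2,2)$ and $P'=\frac18(2,2,1,3)$ lie in $F$, and they tie under the uniform prior $Q^*$ by symmetry. By O5 they tie under $Q$. But
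$$D_Q(P)-D_Q(Q^*)=\tfrac16\Delta(\tfrac34),\qquad D_Q(P')-D_Q(Q^*)=\tfrac13\Delta(\tfrac38).$$
Hence $(3/4)^\alpha=2\,(3/8)^\alpha$, that is, $\alpha=1$. ∎

### A.2 Inference representation

The two lemmas below apply to $E$ as well as to finite spaces.

**Lemma A.6.** *Axioms I1–I3 imply O1–O3. Axioms I4 and I5 imply O4 and O5 respectively.*

*Proof.* On a finite space, $P\preceq_QP'$ means $P\in T_Q(\{P,P'\})$. So I1, I4 and I5 for sets of at most two points give O1, O4 and O5. The measure named in I2 for the slice containing $x$ has ratio $x_\pi$, which gives O2.

For O3, let $x,y$ be constant on the cells of $\pi$, with cell masses $m,m'$. Let $I$ be the union of their slices. By O2, each is least in its own slice. Hence $x\preceq_Qy$ if and only if $m\in T_Q(I)|_\pi$. By I3, this means $m\in T_{Q|_\pi}(\{m,m'\})$, that is, $m\preceq_{Q|_\pi}m'$. ∎

**Lemma A.7 (Converse).** *For strictly convex $\varphi$, minimisation of $D_Q$ satisfies the standing assumptions and I1–I3. It satisfies I4 if $\varphi=\varphi_\alpha+\beta t$, and I5 if also $\alpha=1$.*

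*Proof.* Measure consistency is clear. The map $D_Q$ is continuous into $(-\infty,\infty]$ on finite spaces, and lower semicontinuous in general by Lemma B.1.

On strictly positive vectors, $D_Q$ is finite and additive over blocks, which gives I1. By Jensen's inequality, its minimum on the slice $P|_\pi=m$ equals $D_{Q|_\pi}(m)$. This minimum is attained at the ratio constant on cells, and only there if all $m_a>0$. This gives I2 and I3.

If $\varphi=\varphi_\alpha+\beta t$, then $\varphi(ct)-c^\alpha\varphi(t)$ is affine in $t$. So $D_Q(cP)-c^\alpha D_Q(P)$ depends on $P$ only through its mass, which gives I4.

If $\alpha=1$, stationarity at the interior minimiser $Q^*$ gives $\log(q_i^*/q_i)=\lambda+\mu g_i$ for some $\lambda,\mu$. For $P\in F$,
$$D_Q(P)-D_{Q^*}(P)=\sum_i p_i\log(q_i^*/q_i)=\lambda+\mu .$$
This is constant on $F$, which gives I5. ∎

## Appendix B. General Measurable Spaces

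### B.1 Extension of the representation

Fix a space, finite or not, and a prior $Q$. Write $D(x)=\int\varphi(x)\,dQ$, and let $S$ be the set of strictly positive ratios with finitely many values.

**Lemma B.1 (Approximation).** *The functional $D$ is lower semicontinuous in $L^1(Q)$, and $D(x)=\sup_\pi D(x_\pi)$. Every $x$ is the $L^1$-limit of a sequence $s_k\in S$ with $D(s_k)\to D(x)$.*

*Proof.* The function $\varphi$ is an affine function plus a continuous function $[0,\infty)\to[0,\infty]$. Fatou's lemma, along almost everywhere convergent subsequences, therefore gives lower semicontinuity. Jensen's inequality gives $D(x_\pi)\le D(x)$.

Let $\pi_k$ consist of the non-null sets among $\{j/k\le x<(j+1)/k\}$, for $0\le j<k^2$, and $\{x\ge k\}$. Then
$$\|x_{\pi_k}-x\|_1\le Q(\Omega)/k+2\int_{\{x\ge k\}}x\,dQ\longrightarrow0 .$$
The first paragraph now gives $D(x_{\pi_k})\to D(x)$. Take $s_k=x_{\pi_k}+\varepsilon_k$, with $\varepsilon_k>0$ tending to zero fast enough. ∎

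**Theorem B.2.** *Under O1–O3, with $\varphi$ from Theorem A.3, $x\preceq y\iff D(x)\le D(y)$ for all $x,y$.*

*Proof.* Any two members of $S$ are constant on the cells of a common partition. By O3 and Theorem A.3, the claim therefore holds on $S$.

*Step 1: if $s\in S$ and $D(x)<D(s)$, then $x\preceq s$.* The approximants of Lemma B.1 eventually satisfy $s_k\preceq s$, and lower sets are closed.

*Step 2: if $s\in S$ and $D(s)<D(y)$, then $s\preceq y$.* Choose $\pi$ with $D(s)<D(y_\pi)$. Refining $\pi$ preserves this by Jensen's inequality, so we may assume that $s$ is constant on its cells. Then $s\preceq y_\pi+\varepsilon$ for small $\varepsilon>0$. By O3 this is a comparison on the finite space $\pi$, where upper sets are closed. Thus $s\preceq y_\pi$, and $y_\pi\preceq y$ by O2.

*Step 3: if $D(x)<D(y)$, then $x\prec y$.* The set $S$ is convex and $D$ is continuous on its segments, so $D(S)$ is an interval. By Lemma B.1, $D(x)$ and $D(y)$ are limits of points of this interval. Choose $s,s'\in S$ with $D(x)<D(s)<D(s')<D(y)$. Then $x\preceq s\prec s'\preceq y$.

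*Step 4: if $D(x)=D(y)$ and $x\ne y$, then $x\sim y$.* The ratio $x$ is a limit of ratios $z$ with $D(z)<D(y)$. If the common value is infinite, take $z\in S$. If it is finite, take $z=(1-t)x+ty$ with $t\downarrow0$ and use strict convexity. By Step 3 and closedness of lower sets, $x\preceq y$. By symmetry, $y\preceq x$. ∎

This completes the proof of Theorems 4.1 and 4.2.

### B.2 Comparison with the ordering closure

This subsection is not needed for the theorems. It explains why we use continuity on $E$ rather than the limit axioms of [TLV]. Consider the following condition.

**(Cl)** If $x_\pi\preceq y_\pi$ for all $\pi$ refining some $\pi_0$, then $x\preceq y$.

Their closure axiom O6 requires this for $\pi_0$ drawn from fixed approximating sequences. Part (a) below uses only such $\pi_0$.

**Proposition B.3.** *Assume measure consistency and O1–O3, with continuity on finite spaces only.*

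*(a) Under (Cl), $D(x)<D(y)$ implies $x\prec y$.*

*(b) Under (Cl), $D(x)=D(y)$ need not imply $x\sim y$, even with locality on $E$.*

*(c) If $E$ has infinitely many disjoint non-null sets, there are $Q,x,y$ such that every partition has one refinement with $x_\pi\prec y_\pi$ and another with $y_\pi\prec x_\pi$.*

By (b), the closure alone does not give a full representation. By (c), the last clause of their I6, which asks the finite verdicts to converge along every sufficiently fine sequence, cannot hold on such a space.

*Proof.* By O3 and Theorem B.2 on finite spaces, $D$ orders all ratios with finitely many values.

(a) Choose $\pi_0$ with $D(y_{\pi_0})>D(x)$. For finer $\pi$ we have $D(x_\pi)\le D(x)<D(y_\pi)$, so $x\preceq y$ by (Cl). This gives Steps 1 and 2 above, and Step 3 follows.

(b) Take $\varphi(t)=-\sqrt t$, so that $D$ is finite. Order first by $D$, and break ties by $\psi(x)=\sum_tQ(x=t)$. Both functionals add over disjoint sets, and $\psi$ is constant on finitely valued ratios. So locality, O2 and O3 hold.

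To check (Cl), note that its hypothesis gives $D(x)\le D(\mathbb E_Q[y\mid\mathcal G])\le D(y)$, where $\mathcal G=\sigma(\pi_0,x)$. The first inequality follows by refining $\pi_0$ with the level sets of $x$ from Lemma B.1. If $D(x)=D(y)$, strict convexity makes $y$ $\mathcal G$-measurable. Then $y$ takes finitely many values on each level set of $x$, so $\psi(x)\le\psi(y)$. Thus (Cl) holds. Yet for Lebesgue measure on $[0,1]$, the ratio $x(t)=t$ strictly precedes the constant $4/9$, which has the same divergence.

(c) Partition $E$ into non-null sets $A_j,B_j$, $j\ge1$, and choose $Q$ with $Q(A_j)=Q(B_j)=2^{-j}$. Let $x=1+1/j$ on $A_j$ and $y=1+1/j$ on $B_j$, each equal to $1$ elsewhere. Then $D(x)=D(y)<\infty$.

Refine a given partition to a partition $\pi$ that separates $A=\bigcup_j A_j$ from its complement. Since $y$ takes infinitely many values, $D(y_\pi)<D(y)$. Further refinement inside $A$ leaves $y_\pi$ unchanged and brings $D(x_\pi)$ arbitrarily close to $D(x)$. This gives $y_\pi\prec x_\pi$, and the other case is symmetric. ∎
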